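# A Sampling Theory of Subnetworks: Random Walks, Low Resistance, and a Square-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the random walk that switches one weight of a deep network on or off at a time, favoring lower training loss. Take a randomly initialized network of width $N$ and any fixed depth, with a smooth activation and a mask on all $d$ hidden-layer weights. Started from a dropout mask, the walk samples the Gibbs posterior over subnetworks in $O(d\log d)$ steps, at every inverse temperature up to $\sqrt N/\mathrm{polylog}$. The inputs need only be bounded. It follows that good subnetworks form a cluster with the smallest possible order of effective resistance, even when they are exponentially rare. The exponent $1/2$ is optimal at every depth: a polylogarithmic factor beyond it, the walk can need superpolynomial time. In particular, the Bayesian posterior for $n$ examples can be sampled at width $n^2\,\mathrm{polylog}(n)$. At width $n^{2-\epsilon}$, no polynomial-time sampler works for all data sets unless noisy parities can be learned in polynomial time.

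## 1 Introduction

Dhayalkar [1] arranges the dropout subnetworks [2] of a network as the vertices of a hypercube. That paper proposes that the subnetworks which generalize form a large, connected, low-resistance cluster explored by a random walk. It also suggests replacing Bernoulli masks by a distribution that optimizes a PAC-Bayes bound. Its geometric arguments are heuristic, and they assume that most masks are already good.

The picture matters most when that assumption fails. If good subnetworks are exponentially rare, independent dropout samples do not find them, and only the geometry of the graph can help. The loss of a deep network is a nonconvex function of its mask. Can single-bit moves still reach the good subnetworks, travel between them, and sample them with the correct weights?

We show that they can, and we locate the worst-case threshold. A network of width $N$ supports efficient sampling up to inverse temperature about $\sqrt N$. In terms of rarity, $O(d\log d)$ local moves do as well as roughly $e^{\sqrt N}$ independent dropout samples. Slightly beyond this point, the posterior can dedicate about $\sqrt N$ neurons to each feature of a parity function, and sampling becomes hard.

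The contributions are: (1) rapid mixing over the subnetworks of deep nonlinear networks, with no separation or kernel eigenvalue assumption; (2) a version for networks trained near their initialization; (3) a proof that good subnetworks form a cluster of resistance $O(1/d)$; and (4) matching lower bounds at every depth.

## 2 Related Work

Randomly initialized networks contain accurate subnetworks. This was found experimentally [3, 4] and explained by existence theorems [5, 6]. Those theorems construct particular masks. They do not analyze local search over all masks, or sample a typical good one.

Gibbs posteriors minimize linear PAC-Bayes bounds [7], and typical low-loss networks can generalize well [8, 9]. Bit-flip walks have been used to explore such distributions numerically [10]. For continuous weights, Hron et al. [11] show that a reparameterized posterior approaches the prior as the width grows with the data fixed. McDonald and Barron [12] give a sampler for one hidden layer. We know of no earlier sharp width threshold for sampling the posterior of a deep nonlinear network.

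On the hypercube, there are strong sampling results for quadratic energies [13], including some with large spectral outliers [14–17]. For nonquadratic energies, the criterion of Anari et al. [18] asks for a discrete Hessian of small operator norm at every vertex. In our setting that norm can be of the order of the inverse temperature, even at typical masks. Their criterion therefore does not reach beyond constant inverse temperature.

Our proofs use several known ideas. Lemma 1 is a localized discrete form of the Bakry–Émery argument [19, 20]. Lemma 2 adapts the small-Hessian estimate of Liu, Zhu and Belkin [21]. That estimate holds near an initialization, whereas our walk changes a constant fraction of all bits. Lemma 3 bridges this gap by deleting one neuron at a time, in the spirit of leave-one-out analyses of gradient descent [22]. The lower bounds use deep kernel expansions [23] and the statistical-query argument for parities [24].

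## 3 Preliminaries and Conceptual Framework

### 3.1 Notation and the Subnetwork Graph

Fix a depth $H\ge1$, a retain probability $p\in(0,1)$, and an activation $\sigma$ whose derivatives of orders one to four are bounded and continuous. Examples are tanh, softplus, GELU and SiLU. Constants $c,C>0$ depend only on $H,p,\sigma$ and may change between occurrences. Unmarked norms are Euclidean or operator norms.

The weights $\theta$ consist of matrices $\theta^1,\dots,\theta^H\in\mathbb R^{N\times N}$ and a readout $\theta^{H+1}\in\mathbb R^{1\times N}$, with $N\ge2$. A mask $M\in\{0,1\}^d$, where $d=HN^2$, acts on all the square matrices:
$$A^l=\frac{\theta^l\odot M^l}{\sqrt N}\quad(l\le H),\qquad A^{H+1}=\frac{\theta^{H+1}}{\sqrt N}.$$
The subnetwork $f_M$ and its backward pass are
$$h^0=x,\qquad z^l=A^lh^{l-1},\qquad h^l=\sigma(z^l),\qquad f_M(x)=A^{H+1}h^H,$$
$$q^{H+1}=1,\qquad b^l=(A^{l+1})^\top q^{l+1},\qquad q^l=\sigma'(z^l)\odot b^l .$$
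The **subnetwork graph** joins two masks by a unit resistor when they differ in one bit. We write $M^e$ for $M$ with bit $e$ flipped, and $\Delta_eu=u|_{M_e=1}-u|_{M_e=0}$.

We call $\theta$ a **random initialization** if its entries are independent, centered, and in $[-1,1]$. They need not be identically distributed.

### 3.2 The Posterior and the Random Walk

Fix inputs $x_1,\dots,x_n\in[-1,1]^N$; lower-dimensional inputs can be embedded by repeating coordinates. The training loss is
$$L(M)=\frac1n\sum_{i=1}^n\varphi_i(f_M(x_i)).$$
Each $\varphi_i$ is nonnegative, convex and $C^4$, with $\varphi_i(0)\le1$ and derivatives of orders one to four bounded by $1$. The main example is the logistic loss $\varphi_i(z)=\log(1+e^{-y_iz})$. The data do not depend on $\theta$.

Let $P=\mathrm{Bernoulli}(p)^d$ be the dropout law. For $\beta\ge1$, the **Gibbs posterior** and its free energy are
$$Q(M)=\frac{P(M)e^{-\beta L(M)}}Z,\qquad F=-\log Z=\min_\nu\big\{\beta\,\mathbb E_\nu L+\mathrm{KL}(\nu\|P)\big\}.\tag{1}$$
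The minimum is attained at $Q$. For the logistic loss and $\beta=n$, $Q$ is the Bayesian posterior.

**The walk** resamples each bit $e$ at rate one, setting it to $1$ with probability
$$\pi_e(M)=\mathrm{sigmoid}\Big(\log\tfrac p{1-p}-\beta\Delta_eL(M)\Big).$$
Bit $e$ thus flips at rate $\gamma_e=|\pi_e-M_e|$. Every update preserves $Q$, and running for time $t$ takes $dt$ updates on average. We write $K_t(M,\cdot)$ for the law at time $t$ from $M$.

Throughout, $X\sim P$ and $Y\sim Q$ are independent given $\theta$. For $0\le r\le d$, the **hybrid** $Y^{(r)}$ takes its first $r$ bits from $Y$ and the rest from $X$. Given a set of masks $\mathcal R$, let $\varepsilon_r(t)$ be the probability, given $\theta$, that the walk from $Y^{(r)}$ is outside $\mathcal R$ at some time in $[0,t]$.

### 3.3 Contracting and Regular Masks

Put $T_{ee'}=\Delta_e\pi_{e'}$. A mask is **contracting** if, at that mask,
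$$2g^\top Tg+\sum_{e,e'}g_e^2\,\frac{T_{ee'}^2}{\gamma_{e'}}\le\|g\|^2\qquad\text{for all }g\in\mathbb R^d.\tag{2}$$
For $\Lambda\ge2$, a mask is **$\Lambda$-regular** if $\|\theta\|_\infty\le\Lambda$, all $\|A^l\|\le\Lambda$, and on every training input
$$\|z^l\|_\infty\le\Lambda,\qquad \|b^l\|_\infty\le\Lambda/\sqrt N\qquad(1\le l\le H).$$
The last condition says that no neuron has much influence on the output.

## 4 Theoretical Results

### Lemma 1: Local Contraction Gives Global Mixing

If every mask in $\mathcal R$ is contracting, then
$$\mathbb E\|K_t(X,\cdot)-Q\|_{\rm TV}\le\mathbb E\|K_t(X,\cdot)-K_t(Y,\cdot)\|_{\rm TV}\le\sqrt d\,\sum_{r=0}^{d-1}\sqrt{e^{-t}+\varepsilon_r(t)}.$$

*Proof in Appendix A.1.*

**Interpretation:** Contraction near the starting point would not exclude a distant mode of the posterior. The hybrids exclude it, because they join the start to a true posterior sample.

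### Lemma 2: Regular Masks Are Contracting

There is $C$ such that, if $\beta\le\Lambda^{-C}\sqrt N$, every $\Lambda$-regular mask is contracting and has all flip rates at least $\min(p,1-p)/2$.

*Proof in Appendix A.2.*

**Interpretation:** The interactions between bits can be collectively strong. Convexity of the $\varphi_i$ gives their large part a favorable sign, and the remainder has size about $\beta/\sqrt N$.

### Lemma 3: The Walk Stays Regular

There are $c,C$ with the following property. Let $\theta$ be a random initialization, $\lambda\ge C$, and $\beta\le\lambda^{-C}\sqrt N$. Then there is a set $\mathcal R$ of $\lambda^{2H}$-regular masks, depending on $\theta$, such that
$$\mathbb E_\theta\,\varepsilon_r(\lambda^2)\le(nN)^Ce^{-c\lambda^2}\qquad(0\le r\le d).$$

*Proof in Appendix A.3.*

**Interpretation:** The walk adapts strongly to the network as a whole. It learns too little about the weights of any one neuron to make that neuron dominant.

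### Theorem 1: Rapid Mixing at Every Depth

There is $C$ with the following property. Let $\theta$ be a random initialization, let $0<\delta\le1/2$, and suppose
$$N\ge C\beta^2\log^C(nN/\delta).$$
Then at time $t_*=\log(2d^3/\delta^2)$,
$$\mathbb E_\theta\,\mathbb E_{X\sim P}\,\|K_{t_*}(X,\cdot)-Q\|_{\rm TV}\le\delta .$$

*Proof in Appendix A.4.*

**Interpretation:** A dropout mask becomes a posterior sample after $O(d\log(d/\delta))$ single-bit updates, with no annealing. Inputs may be repeated, and labels may be contradictory.

#### Corollary 1.1: Finding Rare Subnetworks

In the setting of Theorem 1, with probability at least $1-2\delta$ the mask $M$ at time $t_*$ satisfies
$$L(M)\le\inf_{\epsilon\ge0}\Big\{\epsilon+\frac1\beta\log\frac1{\delta\,P(L\le\epsilon)}\Big\}.$$

*Proof in Appendix A.4.*

**Interpretation:** The walk reaches, up to $o(1)$, any loss level that dropout attains with probability $\exp(-\sqrt N/\mathrm{polylog}(nN))$.

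### Theorem 2: Trained Networks

There is $C$ with the following property. Let $\theta$ be a random initialization, $R\ge1$, $0<\delta\le1/2$, and
$$N\ge C\big(\beta+R+\log(nN/\delta)\big)^C.$$
With probability at least $1-\delta$, simultaneously for all weights $\theta'$ within Euclidean distance $R$ of $\theta$, the walk and posterior of $\theta'$ satisfy
$$\mathbb E_{X\sim P}\|K_{t_*}(X,\cdot)-Q\|_{\rm TV}\le\delta .$$

*Proof in Appendix A.5.*

**Interpretation:** The weights $\theta'$ may depend on the data in any way. The theorem covers every training procedure, with or without dropout, that moves the weights by at most a small power of $N$.

### Theorem 3: Optimal Effective Resistance

Assume the setting of Theorem 1 or Theorem 2, with $\delta=1/N$. Let $\mathcal G$ be any set of masks, possibly depending on the weights and data, with $Q(\mathcal G^c)\le d^{-2}$. With probability at least $1-C/N$, two independent posterior samples are connected inside the subgraph induced by $\mathcal G$, and their effective resistance in that subgraph is at most $C/d$.

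*Proof in Appendix A.6.*

**Interpretation:** Distinct vertices of a graph of maximum degree $d$ are at resistance at least $1/d$. So $\mathcal G$ conducts as well as the whole hypercube, up to a constant, although it may be an exponentially small part of it.

#### Corollary 3.1: The Generalizing Cluster

In the setting of Theorem 1 with $\delta=1/N$, suppose the examples are i.i.d. with labels $\pm1$. Let $\mathsf C(M)$ be the population classification error minus the training classification error. This is the contribution score of [1] for the zero-one loss. Define
$$\mathcal G=\big\{M:\ \beta L(M)\le F+4\log d,\quad n\,\mathsf C(M)^2\le F+4\log d\big\}.$$
With probability at least $1-C/N$, we have $Q(\mathcal G)\ge1-d^{-2}$ and $P(\mathcal G)\ge e^{-F}/2$, and two independent posterior samples are at resistance at most $C/d$ inside $\mathcal G$.

*Proof in Appendix A.6.*

**Interpretation:** This is a rigorous form of the cluster proposed in [1]. It is present at initialization, so it does not require dropout training.

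### Lemma 4: The Cost of a Parity

In this lemma and the next theorem, $\sigma=\tanh$, the weights are independent uniform signs, the loss is logistic, and $N$ is sufficiently large. The depth $H$ and the probability $p$ remain arbitrary.

For $u\in\{\pm1\}^k$, let $x(u)$ repeat each bit $\lfloor N/k\rfloor$ times and pad with zeros. For $S\subseteq[k-1]$ of odd size, label $x(u)$ by $\chi_S(u)=\prod_{i\in S}u_i$.

There are $C,\eta_0>0$ such that, if $Ck^7\sqrt N\le\beta\le N$, then
$$\mathbb EF\le\beta/1000 .$$
This holds when the data consist of all $2^k$ examples. It also holds for any number of independent uniform examples whose labels are flipped independently with probability $\eta\le\eta_0$.

*Proof in Appendix A.7.*

**Interpretation:** About $\sqrt N$ neurons suffice to contribute a feature of constant size. Steering their masks costs only $\mathrm{poly}(k)$ nats per neuron.

### Theorem 4: The Square-Root Threshold Is Optimal

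**(a)** Let $\sqrt N\log^8N\le\beta\le N$ and $k=\lfloor c(\beta/\sqrt N)^{1/7}\rfloor$, for a suitable $c$. There is a data set of size $2^k$ for which
$$\mathbb E_\theta\mathbb E_{X\sim P}\|K_t(X,\cdot)-Q\|_{\rm TV}\ge0.9\qquad\text{for all }t\le2^{k/4}.$$

**(b)** Fix $\alpha\in(1/2,1]$ and let $\beta=n=\lceil N^\alpha\rceil$. Suppose a polynomial-time algorithm, given the weights and any data set, samples $Q$ with total variation error at most $1/2$ on average over $\theta$. Then parities can be learned in polynomial time from uniform examples with a constant positive noise rate.

*Proof in Appendix A.8.*

**Interpretation:** At $\beta=\sqrt N\log^8N$, part (a) gives superpolynomial mixing time with $\log n\le\log^2N$. Theorem 1 is therefore unconditionally sharp up to logarithms. Under the standard assumption that noisy parity is hard [25], part (b) shows that no efficient algorithm improves the exponent in $N\approx n^2$.

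## 5 Conclusion

Up to inverse temperature about $\sqrt N$, the good subnetworks of a wide deep network form one low-resistance cluster, and the single-bit walk samples it in a nearly linear number of updates. The threshold is set by the influence of a single neuron. Below it, no neuron is strongly coupled to the data. Above it, groups of neurons can specialize enough to encode a hard learning problem.

## 6 Limitations

The depth is fixed, the readout is unmasked, and the activation must be smooth, which excludes exact ReLU. Mixing is proved from a random dropout mask, not from every mask. The threshold concerns worst-case data, and structured data may allow larger $\beta$. Theorem 2 has an unoptimized exponent and does not cover large weight changes. We report no experiments.

## A Appendix

### A.1 Proof of Lemma 1

The generator of the walk is $\mathcal Ku=\sum_e(\pi_e-M_e)\Delta_eu$. Fix a test function $\psi$ with values in $[0,1]$, and set $g_e(t,\cdot)=\Delta_eK_t\psi$.

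Neither $\pi_e$ nor $g_e$ depends on $M_e$, and $\Delta_eg_{e'}=\Delta_{e'}g_e$. The product rule $\Delta_e(uv)=u\,\Delta_ev+(\Delta_eu)\,v(M^e)$ therefore gives
$$\partial_tg_e=\mathcal Kg_e-g_e+\sum_{e'}T_{ee'}\,g_{e'}(M^e).$$
We also have $|g_{e'}(M^e)-g_{e'}(M)|=|\Delta_{e'}g_e|$ and
$$\mathcal K(g_e^2)=2g_e\mathcal Kg_e+\sum_{e'}\gamma_{e'}(\Delta_{e'}g_e)^2.$$
Consequently,
$$(\partial_t-\mathcal K)\|g\|^2\le-2\|g\|^2+2g^\top Tg+\sum_{e,e'}\Big(2|g_eT_{ee'}|\,|\Delta_{e'}g_e|-\gamma_{e'}(\Delta_{e'}g_e)^2\Big).$$
Each summand is at most $g_e^2T_{ee'}^2/\gamma_{e'}$. By (2), the right side is at most $-\|g\|^2$ on $\mathcal R$.

Let $(M_s)$ be the walk from $M$, and let $\tau$ be its first time outside $\mathcal R$. Then $e^{-s}\|g(t-s,M_s)\|^2$, stopped at $\tau\wedge t$, is a submartingale. Since $\|g\|^2\le d$ everywhere,
$$\|g(t,M)\|^2\le d\big(e^{-t}+\Pr\nolimits_M(\tau\le t)\big).$$
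This bound is uniform in $\psi$. Its square root therefore bounds $\|K_t(M,\cdot)-K_t(M^e,\cdot)\|_{\rm TV}$ for every $e$.

Summing along the hybrids and applying Jensen's inequality gives the second inequality of the lemma. The first follows from convexity and $\mathbb E_YK_t(Y,\cdot)=Q$. ∎

### A.2 Proof of Lemma 2

Write $u\lesssim v$ for $u\le\Lambda^Cv$. Extend $f$ and $L$ to real masks by the same formulas. All derivatives are with respect to the mask, and all estimates hold on every training input.

**Step 1: stability.** Compare a $\Lambda$-regular network with a second one, marked by hats, whose matrices have norms $\lesssim1$. We have the identities
$$\begin{aligned}\hat z^l-z^l&=\hat A^l(\hat h^{l-1}-h^{l-1})+(\hat A^l-A^l)h^{l-1},\\ \hat q^l-q^l&=\sigma'(\hat z^l)\odot(\hat b^l-b^l)+(\sigma'(\hat z^l)-\sigma'(z^l))\odot b^l,\\ \hat b^{l-1}-b^{l-1}&=(\hat A^l)^\top(\hat q^l-q^l)+(\hat A^l-A^l)^\top q^l .\end{aligned}\tag{3}$$
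Suppose that $\|(\hat A^l-A^l)h^{l-1}\|\le\rho$ and $\|(\hat A^l-A^l)^\top q^l\|\le\rho/\sqrt N$ for all $l\le H+1$. Induction through (3), first upward and then downward, gives
$$\|\hat z^l-z^l\|+\|\hat h^l-h^l\|\lesssim\rho,\qquad\|\hat b^l-b^l\|+\|\hat q^l-q^l\|\lesssim\rho/\sqrt N.\tag{4}$$

Since $\|h^l\|\lesssim\sqrt N$ and $\|q^l\|\lesssim1$, a change of Euclidean size $s$ in the mask or in $\theta$ has $\rho\lesssim s$. In particular, every real mask within distance $2$ of a $\Lambda$-regular mask is $\Lambda^C$-regular.

For the weight $e=(l,i,j)$,
$$\partial_ef=\theta_e\,q_i^l\,h_j^{l-1}/\sqrt N.\tag{5}$$
Equations (4) and (5) give $\|\nabla f\|\lesssim1$ and $\|\nabla^2f\|\lesssim N^{-1/2}$.

**Step 2: coordinate derivatives.** Let $\partial^{(r)}$ denote any product of $r$ coordinate derivatives, with repetitions allowed. For $1\le r\le3$,
$$\|\partial^{(r)}z^l\|,\ \|\partial^{(r)}h^l\|,\ \|\partial^{(r)}\sigma'(z^l)\|\lesssim N^{-r/2},\qquad\|\partial^{(r)}b^l\|,\ \|\partial^{(r)}q^l\|\lesssim N^{-(r+1)/2}.$$
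For $r=0$, the same bounds hold in the maximum norm by regularity. For $r\ge1$, they follow by induction through the layers, using the product and chain rules and two facts:

- The matrix $\partial_eA^l$ is constant and has at most one nonzero entry. It maps $\ell_\infty$ to $\ell_2$ with norm $\lesssim N^{-1/2}$.
- Every entrywise product that arises has a differentiated factor. We bound that factor in $\ell_2$ and the others in $\ell_\infty$.

Substituting in (5) gives the following bounds for $f$, and the chain rule then gives them for $L$:
$$|\partial^{(r)}L|\lesssim N^{-(r+1)/2}\quad(1\le r\le4),\qquad\|\partial^{(r)}\nabla L\|\lesssim N^{-(r+1)/2}\quad(r=1,2).\tag{6}$$
By Step 1, they hold everywhere within distance $2$ of the given mask $M$.

**Step 3: the discrete Hessian.** Put $D_{ee'}=\Delta_e\Delta_{e'}L(M)$, so that $D_{ee}=0$. For $e\ne e'$, $D_{ee'}$ is the average of $\Phi=\partial_e\partial_{e'}L$ over the corresponding square of the cube. Give this square coordinates $(s,s')$, with $M$ at the origin. By (6),
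$$\Phi(s,s')-\Phi(0,0)=[\Phi(s,0)-\Phi(0,0)]+[\Phi(0,s')-\Phi(0,0)]+\omega,\qquad|\omega|\lesssim N^{-5/2}.$$
For fixed $e$, the first bracket is a vector in $e'$ of norm $\lesssim N^{-3/2}$, again by (6). The second bracket is symmetric to it, and $|\partial_e^2L|\lesssim N^{-3/2}$. Hence
$$\|D-\nabla^2L\|_F\lesssim\sqrt d\,N^{-3/2}+d\,N^{-5/2}\lesssim N^{-1/2}.$$
Together with Step 1, this yields
$$\|D-G\|\lesssim N^{-1/2},\qquad G=\frac1n\sum_i\varphi_i''\,\nabla f(x_i)\nabla f(x_i)^\top\succeq0 .$$
Here $\|G\|\lesssim1$, and each row of $G$ has norm $\lesssim1/N$. Each row of $D$ therefore has norm $\lesssim N^{-1/2}$.

**Step 4: contraction.** By (6), $|\pi_e-p|\lesssim\beta/N$, which proves the bound on the flip rates. Taylor expansion of the sigmoid gives
$$T_{ee'}=-\beta\,\pi_{e'}(1-\pi_{e'})D_{ee'}+O(\beta^2D_{ee'}^2).$$
The remainder has absolute row and column sums $\lesssim\beta^2/N$, so its operator norm obeys the same bound. Replacing $\pi_{e'}$ by $p$ also costs $\lesssim\beta^2/N$ in operator norm. Thus
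$$\|T+\beta p(1-p)G\|\lesssim\beta/\sqrt N .$$
It follows that $g^\top Tg\le\Lambda^C\beta\|g\|^2/\sqrt N$ and that each row of $T$ has norm $\lesssim\beta/\sqrt N$. This proves (2) when the constant in the lemma is large enough. ∎

### A.3 Proof of Lemma 3

Put $t=\lambda^2\le N$ and $\Lambda=\lambda^{2H}$. Call an event **rare** if its probability, including the randomness of $\theta$, is at most $(nN)^Ce^{-c\lambda^2}$. All constants are uniform over the laws allowed for a random initialization.

**Step 1: operator norms.** We first record a general bound. If $P(\mathcal B)\ge1/2$ and $L\le L_0$ on $\mathcal B$, then
$$\Pr\big(\text{the walk from }Y^{(r)}\text{ visits }\mathcal B^c\text{ by time }t\big)\le2(1+dt)\,e^{2\beta L_0}P(\mathcal B^c).\tag{7}$$
Indeed, $Z\ge e^{-\beta L_0}/2$, and both $Q$ and the law of $Y^{(r)}$ are at most $P/Z$. On $\mathcal B$, the latter law is therefore at most $e^{\beta L_0}Q$. A stationary walk makes on average $dt\,Q(\mathcal B^c)$ updates that end outside $\mathcal B$. Adding the probability of starting outside $\mathcal B$ proves (7).

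Now let $\mathcal B=\{M:\|A^l\|\le C_0\text{ for all }l\}$. An $N\times N$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt N+s)$, except with probability $2e^{-s^2}$ [26, Theorem 4.4.5]. So for large $C_0$, each fixed mask lies outside $\mathcal B$ with probability at most $e^{-4N}$. By Markov's inequality, $P(\mathcal B^c)\le e^{-2N}$ outside a rare event.

On $\mathcal B$ we have $\|h^l\|\le C\sqrt N$ and $\|q^l\|\le C$, and hence $\beta L\le C\beta\sqrt N\le N/4$. By (7), it is rare for the walk from any given hybrid to visit $\mathcal B^c$. In particular, $Y\notin\mathcal B$ is rare.

**Step 2: deleting a neuron.** Let $a=(l,j)$ be a neuron, with preactivation $z_a$, activation $h_a$ and backward signals $b_a,q_a$. Let $\xi$ denote the weights entering and leaving it. A superscript $a$ refers to the network with $\xi$ set to zero. That network is again a random initialization, it is independent of $\xi$, and $\mathcal B\subseteq\mathcal B^a$.

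Let $v$ be column $j$ of $A^{l+1}$, so $\|v\|\le1$. For $s\in[0,1]$, let $q(s)$ be the vector $q^{l+1}$ obtained when $v$ is replaced by $sv$. Then $q(0)$ is the corresponding vector of the deleted network. Taking maxima over the training inputs, define
$$V_a=\max\big\{|z_a|,\ \sqrt N\,|\langle v,q(0)\rangle|\big\},\qquad U_l=\sqrt N\max_{l'\ge l}\|b^{l'}\|_\infty,\qquad U_{H+1}=0 .$$

For a mask in $\mathcal B^a$, the two quantities inside $V_a$ are absolute values of linear forms in $\xi$. Their coefficient vectors do not depend on $\xi$ and have norm at most $C$. For any such mask chosen independently of $\xi$, Hoeffding's inequality gives
$$\Pr\nolimits_\xi(V_a>u)\le4n\,e^{-cu^2}.\tag{8}$$

Fix a mask in $\mathcal B^a$ and put $U'=\min(U_{l+1},U^a_{l+1})$. As $s$ varies, $z^{l+1}$ moves by at most $|h_a|\le C(1+V_a)$. Apply (3) to the layers above $a$, with either $s=0$ or $s=1$ as the reference. This gives
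$$\|q(s)-q(0)\|\le C(1+V_a)U'/\sqrt N.$$
Since $b_a=\langle v,q(1)\rangle$ and $df/ds=h_a\langle v,q(s)\rangle$, we obtain
$$\sqrt N\,|b_a|\le V_a+C(1+V_a)U',\qquad\sqrt N\,|f-f^a|\le C(1+V_a)^2(1+U').\tag{9}$$

Define
$$\mathcal R=\{M\in\mathcal B:\ V_a\le\lambda\text{ for every neuron }a\}.$$
By downward induction in (9), a mask in $\mathcal B$ has $U_l\le(C\lambda)^H\le\Lambda$ whenever $V_a\le\lambda$ for all neurons in layers $l$ and above. In particular, all masks in $\mathcal R$ are $\Lambda$-regular. The hypothesis on $\beta$ and (9) also give
$$\beta\,|L-L^a|\le(1+V_a^2)/\lambda^2\qquad\text{on }\mathcal B^a\cap\{U'\le\Lambda\}.\tag{10}$$

**Step 3: the posterior is regular.** We show by downward induction on $l$ that, for every initialization law, $V_a(Y)>\lambda$ is rare for each neuron $a$ in layer $l$.

First draw $\hat Y\sim Q^a$, independently of $\xi$. Apply Step 1 and the induction hypothesis to the deleted network. Outside a rare event, $\hat Y\in\mathcal B^a$ and $U^a_{l+1}(\hat Y)\le\Lambda$; for $l=H$ the latter is automatic. By (8) and (10), $\beta|L-L^a|(\hat Y)\le2$ outside a rare event.

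By Markov's inequality, outside a rare set of $\theta$ this bound has $Q^a$-probability at least $1/2$. For these $\theta$,
$$Z/Z^a=\mathbb E_{Q^a}e^{-\beta(L-L^a)}\ge1/15,$$
and (10) gives
$$Q(M)\le15\,e^{(1+V_a^2)/\lambda^2}\,Q^a(M)\qquad\text{on }\mathcal B\cap\{U_{l+1}\le\Lambda\}.\tag{11}$$

By Step 1 and the induction hypothesis for the original network, $Y$ lies in the set in (11) outside a rare event. Up to rare events, $\Pr(V_a(Y)>\lambda)$ is therefore at most
$$15\,\mathbb E\Big[e^{(1+V_a(\hat Y)^2)/\lambda^2};\ \hat Y\in\mathcal B^a,\ V_a(\hat Y)>\lambda\Big]\le Cn\,e^{-c\lambda^2}.$$
The last inequality integrates (8) and uses that $\lambda$ is large. This completes the induction, and a union bound shows that $Y\notin\mathcal R$ is rare.

**Step 4: one neuron barely affects the walk.** Let $M\in\mathcal R$. Deleting $a$ produces forward perturbations in (3) of size at most $|z_a|$ and $|h_a|$. It produces backward perturbations of size at most $|b_a|$ and $|q_a|$. So (4) holds with $\rho\lesssim1$, and the deleted network is $\Lambda^C$-regular at $M$.

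There are at most $2N$ deleted weights, each with $|\partial_ef|\lesssim1/N$. Equations (4) and (5) thus give $\|\nabla f-\nabla f^a\|\lesssim N^{-1/2}$. Combined with (9), this yields $\|\nabla L-\nabla L^a\|\lesssim N^{-1/2}$.

By (6), replacing $\partial_e$ by $\Delta_e$ changes each of the $d$ coordinates by $\lesssim N^{-3/2}$, in both networks. The sigmoid is Lipschitz and the flip rates are bounded below, so
$$\sum_e\frac{(\gamma_e-\gamma_e^a)^2}{\gamma_e^a}\le\frac{\Lambda^C\beta^2}N\le\frac1t\qquad\text{on }\mathcal R.\tag{12}$$

Let $\tau$ be the first time outside $\mathcal R$. From a common start, the likelihood ratio of the original walk to the deleted walk, up to time $\tau\wedge t$, is
$$W=\exp\Big(\int_0^{\tau\wedge t}\sum_e(\gamma_e^a-\gamma_e)\,ds\Big)\prod_{\text{flips}}\frac{\gamma_e}{\gamma_e^a}.$$
The quantity $W^2\exp\big(-\int\sum_e(\gamma_e-\gamma_e^a)^2/\gamma_e^a\,ds\big)$ is the likelihood ratio for the rates $\gamma_e^2/\gamma_e^a$. It has mean one under the deleted walk, so (12) gives $\mathbb E^aW^2\le\exp(1)$.

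**Step 5: conclusion.** Let $E_a$ be the event that $\tau\le t$, $M_\tau\in\mathcal B$ and $V_a(M_\tau)>\lambda$. Let $\Pr^a$ describe the experiment that draws $Y$ from $Q^a$, forms the hybrid, and runs the deleted walk. For every $\theta$ satisfying (11), Cauchy–Schwarz gives
$$\Pr(E_a,\ Y\in\mathcal R)\le C\sqrt{\Pr\nolimits^a(E_a)}.$$

Under $\Pr^a$, the whole trajectory is independent of $\xi$, and it visits at most $1+dt$ masks on average. The event $E_a$ requires one of them to lie in $\mathcal B^a$ and have $V_a>\lambda$. By (8),
$$\mathbb E_\theta\Pr\nolimits^a(E_a)\le4n(1+dt)\,e^{-c\lambda^2}.$$
By Jensen's inequality and Step 3, each $E_a$ is rare. If $\tau\le t$, then either the walk visits $\mathcal B^c$ or some $E_a$ occurs. Step 1 and a union bound finish the proof. ∎

### A.4 Proofs of Theorem 1 and Corollary 1.1

Take $\lambda=C_1\sqrt{\log(nN/\delta)}$. For a large constant $C_1$, we have $t_*\le\lambda^2$, and the bound in Lemma 3 is at most $\delta^2/(2d^3)$. The width assumption lets us apply Lemma 3, and Lemma 2 with $\Lambda=\lambda^{2H}$.

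Since $e^{-t_*}=\delta^2/(2d^3)$, Lemma 1 and Jensen's inequality give
$$\mathbb E\|K_{t_*}(X,\cdot)-K_{t_*}(Y,\cdot)\|_{\rm TV}\le d^{3/2}\sqrt{\delta^2/d^3}=\delta.\tag{13}$$
This proves Theorem 1.

For the corollary, (1) gives $Q(\beta L>F+s)\le e^{-s}$. Also, $Z\ge e^{-\beta\epsilon}P(L\le\epsilon)$ for every $\epsilon$. Take $s=\log(1/\delta)$ and apply Theorem 1. ∎

### A.5 Proof of Theorem 2

Take $\lambda=C_1(\beta+R+\log(nN/\delta))$. Define $\mathcal R$ from $\theta$ as in Appendix A.3. Let $\mathcal R_0$ consist of the masks in $\mathcal R$ with $|f_M(x_i)|\le\lambda$ for all $i$.

For a fixed mask, use the operator norm bound, (8), and Hoeffding's inequality for the readout. They show that $M\notin\mathcal R_0$ has probability at most $(nN)^Ce^{-c\lambda^2}$. So with probability at least $1-\delta$ over $\theta$,
$$P(\mathcal R_0^c)\le\delta^{-1}(nN)^Ce^{-c\lambda^2}.$$

Fix such a $\theta$ and any $\theta'$ within distance $R$. By (4), every mask in $\mathcal R_0$ is $\lambda^C$-regular for $\theta'$. It is therefore contracting, by Lemma 2 and the width assumption.

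On $\mathcal R_0$, the matrices of both networks have norms at most $C_0+1$. The first line of (3) then shows that their outputs differ by at most $CR$. So the loss for $\theta'$ is at most $1+\lambda+CR$ on $\mathcal R_0$. Applying (7) to this set,
$$\varepsilon_r(t_*)\le2(1+dt_*)\,e^{2\beta(1+\lambda+CR)}\,\delta^{-1}(nN)^Ce^{-c\lambda^2}\le\frac{\delta^2}{2d^3}$$
for large $C_1$. Lemma 1 now gives (13) for $\theta'$. ∎

### A.6 Proofs of Theorem 3 and Corollary 3.1

Let $Y,Y'$ be the two posterior samples, and let $\mathcal R$ be the contracting set used in A.4 or A.5. By (13) and the triangle inequality,
$$\mathbb E\|K_{t_*}(Y,\cdot)-K_{t_*}(Y',\cdot)\|_{\rm TV}\le2/N.$$
The walk from $Y=Y^{(d)}$ is stationary. By time $t_*$, it visits $\mathcal G^c$ with probability at most $(1+dt_*)/d^2$, and it visits $\mathcal R^c$ with probability at most $1/N$. By Chebyshev's inequality, it makes more than $2dt_*$ updates with probability at most $1/(dt_*)$.

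By Markov's inequality, the following holds with probability $1-C/N$ over the weights and $Y,Y'$. The two walks can be coupled so that, with probability at least $1/2$, they end at the same mask, stay in $\mathcal G\cap\mathcal R$, and make at most $2dt_*$ flips each.

Condition on this event and join the two trajectories. The expected net crossings of the resulting path define a unit flow from $Y$ to $Y'$ inside $\mathcal G$.

Let $w_j$ assign to each edge the unconditioned probability that the first walk has stayed in $\mathcal R$ and crosses that edge at its $j$-th flip. Define $w_j'$ in the same way for the second walk. The flow has Euclidean norm at most
$$2\sum_{j\le2dt_*}\big(\|w_j\|+\|w_j'\|\big),$$
and $\|w_j\|^2\le\|w_j\|_\infty$ because the entries of $w_j$ sum to at most one.

In $\mathcal R$, a flip goes to any given neighbor with probability at most $C/d$. For $s\le6$, two vertices of the hypercube are joined by at most $Cd^{\lfloor s/2\rfloor}$ walks of length $s$. Condition on the position $s+1$ flips earlier, with $s=0,1,6$. This gives
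$$\|w_1\|_\infty\le C/d,\qquad\|w_j\|_\infty\le C/d^2\ \ (j\ge2),\qquad\|w_j\|_\infty\le C/d^4\ \ (j\ge7).$$
The flow therefore has norm at most $C(d^{-1/2}+d^{-1}+t_*/d)\le Cd^{-1/2}$. By Thomson's principle [27], effective resistance is the minimum squared norm of a unit flow. This proves Theorem 3.

For the corollary, Hoeffding's inequality gives $\mathbb E_{\rm data}\,e^{n\mathsf C(M)^2}\le3$ for each fixed $\theta$ and $M$. So with probability at least $1-3/d$, we have $\mathbb E_Pe^{n\mathsf C^2}\le d$. On this event, $Q\le e^FP$ implies
$$Q(n\mathsf C^2>F+4\log d)\le d^{-3}.$$
Also $Q(\beta L>F+4\log d)\le d^{-4}$. Hence $Q(\mathcal G^c)\le d^{-2}$ and $P(\mathcal G)\ge e^{-F}Q(\mathcal G)\ge e^{-F}/2$. Now apply Theorem 3, replacing $\mathcal G$ by the whole cube on the exceptional event. ∎

### A.7 Proof of Lemma 4

The hypothesis implies $k\le N^{1/14}$. We construct a law $\nu$ on masks and use it in (1).

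**Step 1: parity as a sum of thresholds.** Let $m=|S|$. For $r\in\{1-m,3-m,\dots,m-1\}$, put
$$a_r(u)=\sum_{i\in S}u_i-r\,u_k,\qquad s_r=(-1)^{(m-1-r)/2}.$$
Then $1\le|a_r|\le2k$ and
$$\chi_S=\sum_rs_r\,\mathrm{sign}(a_r).$$
Indeed, when $u_k=1$, both sides equal $1$ at $\sum_{i\in S}u_i=m$ and have the same jumps as this sum decreases. The case $u_k=-1$ follows because both sides are odd.

**Step 2: linear functions survive the lower layers.** Draw the masks below layer $H$ from $P$. Write $h(u)=h^{H-1}(x(u))$ and $\Gamma(u,u')=\langle h(u),h(u')\rangle/N$. We claim that, for all $u,u'$,
$$\big\|\Gamma(u,u')-\Psi(\langle u,u'\rangle/k)\big\|_{L^2}\le C/\sqrt N.\tag{14}$$
Here $\Psi$ is a power series, depending only on $H$ and $p$, with summable nonnegative coefficients and a positive linear coefficient.

At the input layer, this holds with $\Psi_0(t)=t$. Given one layer, the next kernel entry is an average of $N$ independent bounded terms. By Lindeberg's replacement argument, their mean is within $C/\sqrt N$ of $\mathbb E[\tanh g\,\tanh g']$. Here $(g,g')$ is centered Gaussian, with covariance $p$ times the preceding $2\times2$ kernel matrix.

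This Gaussian expectation is Lipschitz in the covariance, because the integrand has bounded second derivatives. So (14) propagates through the layers, and the Hermite expansion gives
$$\Psi_l(t)=\sum_j\alpha_{l,j}^2\,\big(\Psi_{l-1}(t)/\Psi_{l-1}(1)\big)^j.$$
The coefficient $\alpha_{l,1}$ is positive because tanh is increasing. This proves the claim.

Every power of $\langle u,u'\rangle/k$ is a permutation-symmetric combination of the functions $\chi_J(u)\chi_J(u')$ with nonnegative coefficients. So there is $\mu\ge c/k$ such that every linear form $a$ satisfies
$$\mathbb E_{u'}\big[\Psi(\langle u,u'\rangle/k)\,a(u')\big]=\mu\,a(u).$$

**Step 3: steering neurons.** Let $B\ge1$ be a constant chosen below. For each $r$, reserve a separate group of $\lceil B\sqrt N\rceil$ neurons in layer $H$. Set
$$w_r=\frac{Bk}\mu\,\mathbb E_{u'}[a_r(u')h(u')],\qquad\text{so that}\quad\|w_r\|_\infty\le CBk^3.$$
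Given the lower masks, retain the incoming weights of neuron $i$ in group $r$ independently, with probabilities
$$p+\frac{s_r\,\theta_i^{H+1}\,\theta_{ij}^H\,(w_r)_j}{\sqrt N}.$$
These lie in $(0,1)$ for large $N$. All other bits follow $P$. This defines $\nu$, which depends on $\theta$ and $S$ but not on the sampled examples.

Shifting a Bernoulli parameter from $p$ by $\zeta$ costs at most $\zeta^2/(p(1-p))$ in relative entropy. There are at most $2Bk\sqrt N$ reserved neurons, so
$$\mathrm{KL}(\nu\|P)\le CB^3k^7\sqrt N .$$

**Step 4: the loss.** Under $\nu$, a neuron $i$ in group $r$ has preactivation
$$z_i^H=s_r\,\theta_i^{H+1}\,Bk\,a_r(u)+\omega_i .$$
The error $\omega_i$ has three parts:

- The term $p\langle\theta_i^H,h(u)\rangle/\sqrt N$ has $L^2$ norm at most $1$.
- The mask fluctuation has $L^2$ norm at most $1$.
- By (14), the kernel error has $L^2$ norm at most $CBk^3/\sqrt N\le1$.

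For $z\ne0$, we have $|\tanh(z+\omega)-\mathrm{sign}\,z|\le4(1+|\omega|)/|z|$. By Step 1 and Minkowski's inequality, the reserved neurons thus contribute $B'\chi_S(u)$ to the output, up to an $L^2$ error of at most $C$. Here $B'=\lceil B\sqrt N\rceil/\sqrt N\in[B,2B]$.

The other neurons contribute at most $1$ in $L^2$, since their readout signs are independent of their activations. Therefore
$$f_M(x(u))=B'\chi_S(u)+\omega,\qquad\mathbb E\omega^2\le C,$$
with $C$ independent of $B$.

On a correct label, the logistic loss is at most $e^{-B/2}+(1+|\omega|)\mathbf 1\{|\omega|>B/2\}$. This has mean at most $C/B$. Flipping the label adds at most $|f_M|$. By (1),
$$\frac{\mathbb EF}\beta\le\frac CB+\eta(2B+C)+\frac{CB^3k^7\sqrt N}\beta .$$
Choose $B$ large, then $\eta_0\le1/5$ small, and then the constant in the lemma large. ∎

### A.8 Proof of Theorem 4

**(a)** Use all $2^k$ examples, and choose $S$ uniformly among the $2^{k-2}$ odd subsets of $[k-1]$. By (1), $\beta\,\mathbb E_QL\le F$. Lemma 4 and Markov's inequality show that a posterior sample has loss below $1/2$ with probability at least $0.998$.

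The logistic loss decomposes as
$$L(M)=L_{\rm even}(M)-\tfrac12\hat f_M(S),\qquad L_{\rm even}=\mathbb E_u\log\big(2\cosh(f_M/2)\big)\ge\log2,$$
where $\hat f_M(S)=\mathbb E_u[f_M(x(u))\chi_S(u)]$. Since $|f_M|\le\sqrt N$, Parseval's identity gives, for each $\theta$ and $M$,
$$\mathbb E_S|\hat f_M(S)|\le\zeta:=2^{1-k/2}\sqrt N.$$

Couple the walk for $L$ with the walk for $L_{\rm even}$, which is independent of $S$. Use the same start and the same update times. An update of bit $e$ at $M$ separates the walks with probability at most $\beta(|\hat f_M(S)|+|\hat f_{M^e}(S)|)/2$. So they separate by time $t$ with probability at most $\beta dt\,\zeta$.

A mask with $L<1/2$ must have $\hat f_M(S)>1/3$. The original walk therefore has loss below $1/2$ at time $t$ with probability at most $(3+\beta dt)\zeta$. For $t=2^{k/4}$ this tends to zero, because $k\ge c\log^{8/7}N$.

Hence some $S$ has expected total variation distance at least $0.9$ at this time. Distance to stationarity is nonincreasing in $t$, which proves the claim.

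**(b)** We are given uniform examples of an unknown parity, with noise rate $\eta_0$. Append two uniform bits to each example. Run the procedure below twice, once with the original labels and once with the labels multiplied by the first new bit. In one of the runs, the target is $\chi_S$ with $S\subseteq[k-1]$ of odd size.

Choose $N=\mathrm{poly}(k)$ so that $n=\beta=\lceil N^\alpha\rceil\ge Ck^7\sqrt N$. Draw $\theta$ and take $n$ examples. By Lemma 4 and Markov's inequality, $Z\ge e^{-n/20}$ with probability at least $0.98$.

Call a mask bad if $\Pr_u(\chi_S(u)f_M(x(u))\le0)\ge1/4$. This property does not depend on the sample. For a bad mask,
$$\mathbb E_{\rm data}\,e^{-nL(M)}=\big(\mathbb E\,\mathrm{sigmoid}(yf_M)\big)^n\le\Big(1-\frac{1-\eta_0}8\Big)^n\le e^{-n/10}.$$
A posterior sample is therefore bad with probability at most $0.02+e^{-n/20}$. The assumed sampler thus returns a mask that is not bad with probability at least $0.4$.

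For such a mask, the efficiently computable function $u\mapsto\mathrm{sign}\,f_M(x(u))$, with ties broken arbitrarily, has correlation greater than $1/2$ with $\chi_S$. Given query access to a Boolean function, the Goldreich–Levin algorithm [28] produces in polynomial time a list that, with high probability, contains every parity of correlation at least $1/2$. Testing the candidates on fresh noisy examples identifies $S$, and repetition amplifies the success probability. ∎
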